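# Off-Subspace Robustness of Two-Layer ReLU Students with Visible Nodes: A Sharp Quadratic Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A student network that fits its teacher on nearly low-rank data can still disagree with it off the data subspace. Yang et al. (2021) bound the specialization error of single nodes in this setting and relate it to robustness empirically. We determine how large the disagreement can be for two-layer ReLU networks. Suppose that the outputs differ by at most $\epsilon$ on an ellipsoid of thickness $\delta$ around a subspace of fixed dimension, and that every node is *visible*: its boundary meets the central part of the data in that subspace. Then the worst-case error under perturbations of size $\rho\ge4\delta$ is $\Theta(s^2\epsilon\rho/\delta)$ as $s$ grows, where $s$ counts the nodes of the less frequent sign in the difference of the two networks. No weight bound or node separation is assumed. For scalar students with nonnegative fan-out weights, the bound does not depend on the student's width. The matching example is a student that is the mirror image of its teacher. It also shows that the specialization bound of Yang et al., in its stated generality, cannot be lowered by more than a constant factor.

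## 1 Introduction

A network can match its training labels closely and still fail a short distance from the data. The teacher-student setting makes this failure measurable. Labels come from a teacher $f^*$ that is defined everywhere, so the error of a student $f$ at a perturbed input is the value of $f^*-f$ there.

Yang et al. (2021) study this setting for two-layer ReLU networks on nearly low-rank data. Their Theorem 2 states that if the backpropagated gradient is at most $\epsilon$ on the data region $R$, then a teacher node $j$ observed by a student node $k$ has a student node $k'$ with

$$\sin\theta^{\mathcal U}_{jk'}=O\Big(\frac{K\epsilon}{r_j\,\alpha_{jk}}\Big).\tag{1}$$

Here $K$ is the total number of nodes and $\theta^{\mathcal U}_{jk'}$ is the angle between the weights after projection to a subspace $\mathcal U$. The number $r_j$ is the inradius of the boundary of $j$ within $\mathcal U\cap R$, and $\alpha_{jk}$ is the inner product of the fan-out weights. Their Corollary 1 bounds the fan-out of an isolated student node, and they leave open the case of an isolated pair with strong fan-outs. These statements concern one node at a time and give no bound on the adversarial error.

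In this work we find how far such results can be taken.

**(1)** We prove a specialization bound for the whole network, in a transport distance between the visible nodes of teacher and student. For fixed dimension and visibility it is $O((s+1)^2\epsilon)$, where $s\le K/2$ is the number of minority-sign nodes in $f^*-f$. It covers isolated groups of visible nodes of any size.

**(2)** We deduce a bound $O((s+1)^2\epsilon(1+\rho/\delta))$ on the adversarial error when the nodes are visible in the data subspace. The constant depends on the dimension of that subspace, but not on the ambient dimension.

**(3)** We construct examples that attain the quadratic growth in both bounds, with no logarithmic loss. One of them also attains (1). In another, every student node is arbitrarily well specialized.

## 2 Related Works

**Adversarial examples and extrapolation.** Melamed et al. (2023) prove that standard training on a subspace leaves two-layer networks with large input gradients orthogonal to it. Haldar et al. (2024) study the effect of the gap between ambient and intrinsic dimension. These works analyze particular training procedures, whereas our upper bounds apply to every student with visible nodes that fits the data. Theorem 2 is an analogue of the Chebyshev–Remez inequality for polynomials. Kalavasis et al. (2024) prove transfer inequalities for polynomials and observe that ReLU networks can fail to extrapolate.

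**Teacher-student setting.** The closest results are the node-wise bounds of Tian (2020) and Yang et al. (2021). Zhou et al. (2021) and Zhou and Ge (2024) obtain specialization from small Gaussian loss for separated teacher nodes. Without restrictions, uniformly close networks need not have close parameters (Petersen et al., 2021; Berner et al., 2019). A transport distance avoids this obstruction because it lets nearby nodes cancel.

**Recovering measures from projections.** A planar distribution with $m$ atoms is determined among all distributions by $m+1$ projections (Rényi, 1952; Heppes, 1956). Our width-free bound is a quantitative relative of this fact. Doss et al. (2023, Lemma 3.1) prove $W_1\le k^2\sqrt d\,W_1^{\rm sliced}$ for two $k$-atomic distributions. The counterpart of a projected $W_1$ distance here is the total variation of $f^*-f$ along a line, which can be of order $K\epsilon$. That approach therefore leads to $K^3\epsilon$ and needs both networks to be narrow. We keep the idea of transporting mass along one-dimensional slices, but charge the cost to the cells of a line arrangement. Pegoraro (2026) proves a Hölder-type inverse estimate for ReLU integrals of compactly supported measures. Our estimate is linear in $\epsilon$.

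## 3 Specialization of the Whole Network

### 3.1 Network and data assumptions

**Notation.** Let $\sigma(t)=t_+=\max(t,0)$. A node with weight $\mathbf w=[\tilde{\mathbf w};b]$ has pre-activation $\ell_{\mathbf w}(x)=\tilde{\mathbf w}^\top x+b$, active region $E=\{\ell_{\mathbf w}\ge0\}$ and boundary $\partial E=\{\ell_{\mathbf w}=0\}$. The student is $f=\sum_k\mathbf v_k\sigma(\ell_{\mathbf w_k})$, and the teacher $f^*$ has the same form. Output biases are allowed. Unmarked norms are Euclidean, and $C$ denotes absolute constants.

We work with a scalar residual

$$h=\mathbf u^\top(f^*-f)=\text{const}+\sum_{k=1}^Kc_k\,\sigma(\ell_{\mathbf w_k}),$$

where the sum runs over the nodes of both networks. Its **minority count** is

$$s=\min\big(\#\{k:c_k>0\},\ \#\{k:c_k<0\}\big).$$

If the output is scalar, the teacher has $m$ nodes and the student has nonnegative fan-outs, then $s\le m$ at every student width.

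**Data.** The data region $R\subseteq\mathbb R^d$ contains an ellipsoid $\mathcal E=\{\|x\|_{\mathcal E}\le1\}$ centered at the origin. For nearly low-rank data around a subspace $\mathcal X$ we use

$$\mathcal E_{r,\delta}=\big\{x:\ \|\mathrm{Proj}_{\mathcal X}x\|^2/r^2+\|\mathrm{Proj}_{\mathcal X^\perp}x\|^2/\delta^2\le1\big\},\qquad 0<\delta\le r.$$

**Training.** We assume $|h|\le\epsilon$ on $\mathcal E$. The hidden-layer gradient has entries

$$g_{1,k}(x)=\mathbb 1[x\in E_k]\,\mathbf v_k^\top(f^*(x)-f(x)).$$

So the condition $\|\mathbf g_1\|_\infty\le\epsilon$ of Yang et al. gives our assumption with $\mathbf u=\mathbf v_k$ whenever student node $k$ is active throughout $\mathcal E$. In Theorems 3 and 4 the output is scalar, the student's fan-outs are $\pm1$, and some student node is active at every point. There $\|\mathbf g_1(x)\|_\infty=|f^*(x)-f(x)|$ exactly.

**Visibility.** Fix $0<\kappa\le1/2$. A node is **$\kappa$-visible in $\mathcal X$** if its boundary meets $\mathcal X\cap\kappa\mathcal E$. Some such condition is needed, since any multiple of a node that is inactive on $R$ can be added without changing the fit. The condition is mild in high dimension. A node that fails it has a constant gate on all but a fraction $e^{-\kappa^2\dim\mathcal X/2}$ of $\mathcal X\cap\mathcal E$, by the spherical cap bound recalled in Appendix A.8.

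Our upper bounds are stated in terms of

$$\Lambda_n=\frac{n^2}{\kappa}\,\min\big\{K^2,\ e^{4\kappa^2n}(s+1)^2\big\}.$$

For $\kappa=O(n^{-1/2})$, the width-free term is polynomial in $n$.

### 3.2 A transport bound for two-layer students

In this subsection, coordinates are chosen so that $\mathcal E$ is the unit ball of $\mathbb R^n$. A **probe** is a 1-Lipschitz function $G:\mathbb R^{n+1}\to\mathbb R$ such that $G(\lambda\mathbf w)=|\lambda|G(\mathbf w)$ for all real $\lambda$, and $G(\mathbf w)=0$ when $|b|\ge\frac65\kappa\|\tilde{\mathbf w}\|$. Define

$$\mathrm{KR}(h)=\sup_{G\text{ probe}}\Big|\sum_kc_k\,G(\mathbf w_k)\Big|.$$

This is a transport cost in its dual, Kantorovich–Rubinstein form. It measures how far the weighted boundaries must move to cancel one another, when mass may be discarded at boundaries far from the center. Rescaling or duplicating nodes does not change it.

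**Theorem 1 (Specialization in Transport Distance).** *Let $n\ge3$. If $|h|\le\epsilon$ on the unit ball of $\mathbb R^n$, then $\mathrm{KR}(h)\le C\Lambda_n\epsilon$.*

The proof is in Appendix A.2. On a planar slice, the minority-sign boundaries form polygons with $O((s+1)^2)$ vertices in total. Up to an overall sign, $h$ is concave on each polygon. We show that boundedness and concavity limit the transport cost inside a polygon to $O(\epsilon)$ per vertex, however many other boundaries cross it.

Theorem 1 handles the case left open next to Corollary 1 of Yang et al., for visible nodes.

**Corollary 1 (Isolated Groups of Nodes).** *In the setting of Theorem 1, let $\mathcal C$ be a set of nodes with $\|\tilde{\mathbf w}_j\|=1$ and $|b_j|\le\kappa$. Let $0<\gamma\le\kappa/6$. Suppose that $\|\mathbf w_j-\lambda\mathbf w_k\|\ge\gamma$ for all $j\in\mathcal C$, $k\notin\mathcal C$ and $\lambda\in\mathbb R$. Then for every $x\in\mathbb R^n$,*

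$$\Big|\sum_{j\in\mathcal C}c_j\sigma(\ell_{\mathbf w_j}(x))-\frac12\sum_{j\in\mathcal C}c_j\ell_{\mathbf w_j}(x)\Big|\le\frac{C\Lambda_n\epsilon}{\gamma}\,(1+\|x\|).$$

The separation hypothesis holds, for example, if $\sin\theta_{jk}\ge\gamma$ for all such $j,k$. Nothing is assumed within the group. However strong its fan-outs are, the group acts almost as an affine function, both on and off the data. The affine part cannot be omitted, because $\sigma(\ell)-\sigma(-\ell)=\ell$.

## 4 Adversarial Error in the Teacher-Student Setting

### 4.1 An upper bound for learned students

Following the oracle-adversarial formulation of Yang et al., define

$$\mathrm{Adv}_\rho(h)=\max\{|h(x')|:\ x\in\mathcal E_{r,\delta},\ \|x'-x\|\le\rho\}.$$

**Theorem 2 (Error off the Data).** *Let $\mathcal X\subseteq\mathbb R^d$ be a subspace and put $n=\max(3,\dim\mathcal X+1)$. Suppose that $|h|\le\epsilon$ on $\mathcal E$. Let $x'\in\mathbb R^d$, and suppose that every node whose boundary strictly separates $0$ from $x'$ is $\kappa$-visible in $\mathcal X$. Then*

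$$|h(x')|\le C\kappa^{-1}\Lambda_n\,\epsilon\,\max(1,\|x'\|_{\mathcal E}).$$

*In particular, if $\mathcal E=\mathcal E_{r,\delta}$ and all nodes are $\kappa$-visible in $\mathcal X$, then*

$$\mathrm{Adv}_\rho(h)\le C\kappa^{-1}\Lambda_n\,\epsilon\,(1+\rho/\delta).$$

The proof is in Appendix A.4. For fixed $\kappa$ and $\dim\mathcal X$, a nonnegative student of a scalar $m$-node teacher, with all nodes visible, thus has error $O(m^2\epsilon(1+\rho/\delta))$ at any width.

### 4.2 A student that mirrors its teacher

For the next two theorems, let $\mathcal X=\mathrm{span}(\mathbf e_1,\dots,\mathbf e_{d'})$ with $1\le d'<d$, and let $R=\mathcal E=\mathcal E_{r,\delta}$. Fix $\epsilon>0$, $\rho\ge4\delta$ and an integer $N\ge3$. Teacher weights are normalized by $\|\tilde{\mathbf w}_j^*\|=1$.

**Theorem 3 (Mirror Student).** *There is a scalar teacher $f^*$ with $4N+2$ nodes and positive fan-outs such that the student*

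$$f(x)=f^*(x_1,\dots,x_{d-1},-x_d),$$

*written with all fan-outs equal to $1$, has the following properties.*

**(a)** *All nodes are $\kappa$-visible in $\mathcal X$, and $\|\mathbf g_1\|_\infty=|f^*-f|\le\epsilon$ on $R$.*

**(b)** *For some $x\in\mathcal X\cap R$,*

$$|(f^*-f)(x+\rho\mathbf e_d)|\ge\frac{N^2\epsilon\rho}{90\,\delta}.$$

**(c)** *Let $\mathcal U=\mathrm{span}(\mathbf e_1,\mathbf e_d)$. For at least $\lfloor N/3\rfloor$ teacher nodes $j$, some student node $k$ is active on all of $\partial E_j\cap R$, and every student node $k'$ satisfies*

$$\sin\theta^{\mathcal U}_{jk'}\ge\frac1{2160}\cdot\frac{K\epsilon}{r_j\,\alpha_{jk}}.$$

The proof is in Appendix A.6. Here $s=K/2=4N+2$. For fixed $\kappa$ and $d'$, part (b) therefore matches Theorem 2 in $s$, $K$, $\epsilon$, $\rho$ and $\delta$ simultaneously. The quadratic growth in Theorem 1 is also optimal, as shown at the end of that proof.

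Part (c) attains (1) at a constant fraction of the teacher nodes at once. The nodes of this teacher are closely spaced, which the statement of (1) permits. We make no such claim for well-separated teachers.

*Remarks.* The two networks have identical in-plane weights and, after normalization, identical norms. The labels $(f+f^*)/2$ are within $\epsilon/2$ of both on $R$. Any predictor computed from these labels is wrong by at least $N^2\epsilon\rho/(180\delta)$ at $x+\rho\mathbf e_d$ for one of the two possible teachers. So no learning algorithm avoids the quadratic factor at this label precision, even if the data are thickened to a quarter of the attack radius.

The construction discretizes an exact identity between two continuous families of ReLU nodes. The identity was suggested by Abel's addition theorem for a pair of conics, as used in web geometry (Pereira and Pirio, 2015), but its verification is elementary. The discretization uses the classical device of a graded mesh.

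### 4.3 Does specialization certify robustness?

Yang et al. measure specialization by normalized correlation, and by the in-plane and out-of-plane distances $\epsilon_{\rm in},\epsilon_{\rm out}$ between normalized weights. Near-perfect values of these scores do not improve the worst case in Theorem 2.

**Theorem 4 (Specialized but Not Robust).** *Let $f^*(x)=\sigma(x_1)+\sigma(-x_1)$ and $\theta>0$. There is a student with $8N+2$ nodes and fan-outs $\pm1$ that satisfies (a) and (b) of Theorem 3. It contains an exact copy of each teacher node, and each of its normalized weights $\mathbf w_k/\|\tilde{\mathbf w}_k\|$ is within $\theta$ of a teacher weight.*

The proof is in Appendix A.7. Every student node has $\epsilon_{\rm in},\epsilon_{\rm out}\le\theta$, and every teacher node has best normalized correlation $1$. Yet the error is of order $K^2\epsilon\rho/\delta$. A nonnegative student of the same teacher with visible nodes has $s\le2$, and so has error $O(\epsilon\rho/\delta)$ for fixed $\kappa$ and $d'$.

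*Remarks.* The student's weights grow as $\theta\to0$, and the scores above ignore weight magnitudes. The distance $\mathrm{KR}$ accounts for them, and it controls the adversarial error through inequality (6) below. Theorem 4 is a worst-case statement and does not contradict the correlations that Yang et al. observe in trained networks.

### 4.4 Can the assumptions be relaxed?

A bound that is free of the width must depend exponentially on $\kappa^2n$.

**Proposition 1.** *For every $n\ge3$ there is a residual $h$ on $\mathbb R^n$ with $s=0$ and all boundaries at distance $\kappa$ from the origin, such that $|h|\le2e^{-\kappa^2n/2}$ on the unit ball and $h(4\sqrt n\,\mathbf e_1)\ge1$.*

The restriction to two layers is also necessary. Consider the three-layer network

$$\max(x_1,-x_1,x_d-\delta)=-x_1+\sigma\big(2x_1+\sigma(x_d-\delta-x_1)\big),$$

with $x_1$ computed as $\sigma(x_1)-\sigma(-x_1)$. It equals $|x_1|$ on $\mathcal E_{r,\delta}$, but differs from $|x_1|$ by $\rho-\delta$ at $\rho\mathbf e_d$. If $\delta\le\kappa r$, all its node boundaries meet $\mathcal X\cap\kappa\mathcal E_{r,\delta}$.

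## 5 Conclusion and Future Work

For two-layer ReLU networks with visible nodes and fixed intrinsic dimension, a uniform fit on thin data limits the adversarial error to order $(s+1)^2\epsilon\rho/\delta$ when $\rho\ge4\delta$, and the quadratic factor is attained. Added width worsens this guarantee only if it adds nodes of the minority sign. We have not optimized the polynomial factors in $n$ and $1/\kappa$, and we do not know whether the $K^2$ bound in Theorem 2 holds with a dimension-free constant. We also keep the assumption of uniform error on a whole region, so finite samples are not covered.

## References

- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- J. Berner, D. Elbrächter, P. Grohs. How degenerate is the parametrization of neural networks with the ReLU activation function? *NeurIPS*, 2019.
- N. Doss, Y. Wu, P. Yang, H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 2023. arXiv:2002.05818.
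- R. Haldar, Y. Xing, Q. Song. Effect of ambient-intrinsic dimension gap on adversarial vulnerability. arXiv:2403.03967, 2024.
- A. Heppes. On the determination of probability distributions of more dimensions by their projections. *Acta Math. Acad. Sci. Hungar.*, 1956.
- A. Kalavasis, I. Zadik, M. Zampetakis. Transfer learning beyond bounded density ratios. arXiv:2403.11963, 2024.
- O. Melamed, G. Yehudai, G. Vardi. Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. arXiv:2303.00783, 2023.
- M. Pegoraro. Persistence spheres: a bi-continuous linear representation of measures for partial optimal transport. arXiv:2603.15384, 2026.
- J. V. Pereira, L. Pirio. *An Invitation to Web Geometry*. Springer, 2015.
- P. Petersen, M. Raslan, F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.*, 2021.
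- A. Rényi. On projections of probability distributions. *Acta Math. Acad. Sci. Hungar.*, 1952.
- Y. Tian. Student specialization in deep rectified networks with finite width and input dimension. *ICML*, 2020.
- Z. Yang, Z. Chen, T. Cai, X. Chen, B. Li, Y. Tian. Understanding robustness in teacher-student setting: a new perspective. *AISTATS*, 2021.
- M. Zhou, R. Ge. How does gradient descent learn features: a local analysis for regularized two-layer neural networks. arXiv:2406.01766, 2024.
- M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. *COLT*, 2021.

## A Proofs

### A.1 Lemma 1

**Lemma 1 (Transport Inside One Cell).** *Let $P=\{(t,\xi):\xi\in J,\ \tau_-(\xi)\le t\le\tau_+(\xi)\}$ be a compact convex polygon with nonempty interior and $V$ vertices. Let*

$$g(t,\xi)=A_0(t,\xi)-\sum_k\nu_k\,\sigma(t-\tau_k(\xi)),$$

*where the sum is finite, $A_0$ and the $\tau_k$ are affine, and $\nu_k>0$. Suppose that $|g|\le1$ on $P$. Put $\bar\tau=(\tau_-+\tau_+)/2$, and let $S(\xi)$ be the right derivative of $g(\cdot,\xi)$ at $\bar\tau(\xi)$. Then*

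$$\int_J\Big(|S|\,|\tau_+'-\tau_-'|+\sum_{k:\,\tau_-<\tau_k\le\bar\tau}\nu_k|\tau_k'-\tau_-'|+\sum_{k:\,\bar\tau<\tau_k<\tau_+}\nu_k|\tau_+'-\tau_k'|\Big)\,d\xi\le12+48V.$$

*If the sum defining $g$ is empty, the integral is at most $12$.*

*Proof.* Let $o$ be the centroid of $P$. Choose $\ell_k=\pm(t-\tau_k(\xi))$ so that $\ell_k(o)\le0$. Then $g=A-\sum_k\nu_k\sigma(\ell_k)$ for an affine function $A$, with $A(o)=g(o)\le1$ and $A\ge g\ge-1$ on $P$.

The centroid of a planar convex body divides every chord through it in ratio at most $2:1$. So for $x\in P$, the point $x^\dagger=o-\frac12(x-o)$ is in $P$, and $A(x)=3A(o)-2A(x^\dagger)\le5$. Hence $\sum_k\nu_k\sigma(\ell_k)=A-g\le6$ on $P$. Each $M_k=\max_P\sigma(\ell_k)$ is attained at a vertex. Summing over the vertices gives

$$\sum_k\nu_kM_k\le6V.\tag{2}$$

A concave piecewise affine function $\omega$ on an interval has at most two monotone parts. Therefore

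$$\int\mathbb 1[0\le\omega\le M]\,|\omega'|\le2M.\tag{3}$$

The functions $W=\tau_+-\tau_-$, $\tau_k-\tau_-$ and $\tau_+-\tau_k$ are all concave.

For the first term of the integrand, use

$$|S|\le|\partial_tA|+\sum_k\nu_k\mathbb 1[\ell_k(\bar\tau,\xi)\ge0].$$

Since $-1\le A\le5$, we have $|\partial_tA|\max W\le6$. By (3), $A$ contributes at most $12$. If $\ell_k(\bar\tau,\xi)\ge0$, then $\ell_k\ge W/2$ at one end of the chord at height $\xi$, so $W\le2M_k$. By (3), node $k$ contributes at most $4\nu_kM_k$.

If $\tau_-<\tau_k\le\bar\tau$, the ends of the chord lie on opposite sides of $\tau_k$, both at distance at least $\tau_k-\tau_-$. Thus $\tau_k-\tau_-\le M_k$, and node $k$ contributes at most $2\nu_kM_k$ to the second term. The third term is symmetric. The total is at most $12+8\sum_k\nu_kM_k$, and (2) completes the proof. ∎

### A.2 Theorem 1

*Proof.* By scaling, assume $\epsilon=1$. Fix a probe $G$.

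We allow $h$ to contain an affine term. Using homogeneity and $\sigma(-\ell)=\sigma(\ell)-\ell$, we may rescale nodes, reverse them, merge nodes with a common boundary, and remove constant nodes and zero coefficients. These operations preserve $\sum_kc_kG(\mathbf w_k)$. They do not increase the number of positive or of negative coefficients. Replacing $h$ by $-h$ if needed, we assume that the boundaries are distinct and that at most $s$ coefficients are positive.

**Step 1. Localizing to one direction.** Put $\beta=8\kappa/5\le4/5$. For a unit vector $\mathbf p$ and $\tilde{\mathbf w}\ne0$, define

$$G_{\mathbf p}(\mathbf w)=G(\mathbf w)\Big(\frac{|\mathbf p^\top\tilde{\mathbf w}|}{\|\tilde{\mathbf w}\|}-\beta\Big)_+.$$

Since $G([0;b])=0$, we have $|G(\mathbf w)|\le\|\tilde{\mathbf w}\|$. The second factor lies in $[0,1]$ and changes by at most $2\|\tilde{\mathbf w}-\tilde{\mathbf w}'\|/\|\tilde{\mathbf w}\|$ between $\mathbf w$ and $\mathbf w'$. So $G_{\mathbf p}$ is 3-Lipschitz.

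Write $G_k=G_{\mathbf p}(\mathbf w_k)$. Call node $k$ *live* if $G_k\ne0$, and let $K_{\mathbf p}$ be the number of live nodes. Steps 2–4 show that for almost every $\mathbf p$,

$$\Big|\sum_kc_kG_k\Big|\le\frac{Cn}{\kappa}\min\{KK_{\mathbf p},\,(s+1)^2\}.\tag{4}$$

Take $\mathbf p$ neither parallel nor orthogonal to any $\tilde{\mathbf w}_k$, and write $x=t\mathbf p+z$ with $z\perp\mathbf p$. Rescale and reverse the nodes so that their pre-activations are $t-\tau_k(z)$, with $\tau_k$ affine. Then $\mathbf w_k=[\mathbf p-\nabla\tau_k;\,-\tau_k(0)]$.

Add two *walls*, which are nodes with coefficient zero and $\tau\equiv\pm0.95$. They are not live. Let $B$ be the centered ball of radius $a=\beta/10$ in $\mathbf p^\perp$. The cylinder $[-0.95,0.95]\times B$ lies in the unit ball.

A live node has $\|\nabla\tau_k\|\le\|\tilde{\mathbf w}_k\|<1/\beta$ and $|\tau_k(0)|<6\kappa/(5\beta)=3/4$. Hence $|\tau_k|<0.85$ on $B$, so live nodes stay between the walls.

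**Step 2. Summation by parts.** We run the argument with two choices of *anchors*:

- (I) the walls and the positive nodes;
- (II) the walls and all nodes.

For almost every $z\in B$, the values $\tau_k(z)$ are distinct. The anchors then cut $[-0.95,0.95]$ into *gaps*, and $t\mapsto h(t\mathbf p+z)$ is concave on each gap. For a gap $I$, let $I^-$ and $I^+$ be its lower and upper anchors, and let $S_I$ be the right derivative of $h$ at its midpoint. Assign each non-anchor $k$ in $I$ to the nearer anchor $\hat k$, with ties going to $I^-$.

Consider the anchor between a gap $I$ and the next gap $I'$. Its coefficient, added to those of the nodes assigned to it, equals $S_{I'}-S_I$. Since $G_k=0$ at the walls and beyond them,

$$\sum_kc_kG_k=\sum_{\text{non-anchors }k\text{ in gaps}}c_k(G_k-G_{\hat k})-\sum_IS_I(G_{I^+}-G_{I^-}).$$

In case (I), retain all gaps. There are at most $s+1$ of them. In case (II), retain only the gaps with a live endpoint, since the others contribute zero. There are at most $2K_{\mathbf p}$ of these.

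Let $\mathcal P(z)$ list the pairs $(|S_I|,\tau_{I^+}-\tau_{I^-})$ for retained gaps, and the pairs $(|c_k|,\tau_k-\tau_{\hat k})$ for non-anchors in gaps. For $\varphi=\tau_j-\tau_k$,

$$|G_j-G_k|\le3(|\varphi(0)|+\|\nabla\varphi\|)\le3|\varphi(z)|+4\|\nabla\varphi\|.$$

Thus, for almost every $z\in B$,

$$\Big|\sum_kc_kG_k\Big|\le3\sum_{(\mu,\varphi)\in\mathcal P(z)}\mu|\varphi(z)|+4\sum_{(\mu,\varphi)\in\mathcal P(z)}\mu\|\nabla\varphi\|.\tag{5}$$

**Step 3. The first sum in (5).** Let $h_-,h_0,h_+$ be the values of $h$ at the lower end, midpoint and upper end of a gap $I$. Concavity gives

$$h_+-h_0\le S_I|I|/2\le h_0-h_-,$$

so $|S_I||I|\le4$. Evaluating each ReLU at the three points gives

$$\sum_{\text{non-anchors }k\text{ in }I}|c_k|\,|\tau_k(z)-\tau_{\hat k}(z)|=2h_0-h_--h_+\le4.$$

So the first sum is at most $8(s+1)$ in case (I), and at most $16K_{\mathbf p}$ in case (II).

**Step 4. The second sum in (5).** Fix a unit vector $\zeta\perp\mathbf p$ and write $z=z_0+\xi\zeta$ with $z_0\perp\zeta$. For almost every $z_0$, the $\tau_k$ restrict to distinct affine functions of $\xi$. The anchor lines cut the rectangle

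$$\{(t,\xi):|t|\le0.95,\ z_0+\xi\zeta\in B\}$$

into convex polygons, whose chords at height $\xi$ are the gaps. On each polygon, $h$ has the form in Lemma 1, with the sum running over the non-anchors. The contribution of that polygon to

$$Q(z_0)=\int\sum_{(\mu,\varphi)\in\mathcal P(z_0+\xi\zeta)}\mu\,|\zeta^\top\nabla\varphi|\,d\xi$$

is at most the integral in Lemma 1.

In case (I) there are at most $s+4$ lines, counting the sides of the rectangle. Each carries at most $s+4$ edges, and each edge borders at most two polygons. So the vertex counts of the polygons sum to at most $2(s+4)^2$, and $Q(z_0)\le C(s+1)^2$.

In case (II) each live line carries at most $K$ edges. So at most $2KK_{\mathbf p}$ polygons contribute. There are no non-anchors, and hence $Q(z_0)\le24KK_{\mathbf p}$.

Now let $z$ be uniform in $B$. The ratio of the volumes of the balls of radius $a$ in dimensions $n-2$ and $n-1$ is at most $\sqrt n/a$. By Fubini's theorem,

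$$\mathbb E_z\sum_{\mathcal P(z)}\mu\,|\zeta^\top\nabla\varphi|\le\frac{\sqrt n}{a}\operatorname*{ess\,sup}_{z_0}Q(z_0).$$

The list $\mathcal P(z)$ does not depend on $\zeta$, and $\|\nabla\varphi\|\le C\sqrt n\,\mathbb E_\zeta|\zeta^\top\nabla\varphi|$ for uniform $\zeta$. Averaging (5) over $z$ therefore proves (4).

**Step 5. Averaging over directions.** Let $\mathbf p$ be uniform on the sphere. Put $\pi_\beta=\Pr(|p_1|>\beta)$ and $Z=\mathbb E(|p_1|-\beta)_+$. Then $\mathbb E\,G_{\mathbf p}=ZG$ and $\mathbb E K_{\mathbf p}\le K\pi_\beta$. The density of $|p_1|$ is proportional to $(1-t^2)^{(n-3)/2}$.

The map $t\mapsto t+(1-t)/n$ has derivative $1-1/n$ and multiplies $1-t^2$ by at least $1-1/n$. Hence

$$Z\ge\frac{1-\beta}{n}\Pr\Big(|p_1|>\beta+\frac{1-\beta}n\Big)\ge\frac1{5n}\Big(1-\frac1n\Big)^{(n-1)/2}\pi_\beta\ge\frac{\pi_\beta}{9n}.$$

The substitution $t=(\beta+v)/(1+\beta v)$ gives

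$$\pi_\beta=(1-\beta^2)^{(n-1)/2}\,\mathbb E\big[(1+\beta|p_1|)^{-(n-1)}\big]\ge e^{-\beta^2n-\beta\sqrt n}\ge e^{-1/2-4\kappa^2n}.$$

The first inequality uses $\beta\le4/5$, Jensen's inequality and $\mathbb E|p_1|\le n^{-1/2}$. The second uses $\beta\sqrt n\le(1+\beta^2n)/2$. Taking expectations in (4),

$$\Big|\sum_kc_kG(\mathbf w_k)\Big|\le\frac{9n}{\pi_\beta}\cdot\frac{Cn}\kappa\min\{K^2\pi_\beta,(s+1)^2\}\le C\Lambda_n.\qquad∎$$

### A.3 Corollary 1

*Proof.* Let $F$ be the union of the lines $\mathbb R\mathbf w_k$ for $k\notin\mathcal C$ and the cone $\{|b|\ge\frac65\kappa\|\tilde{\mathbf w}\|\}$. The function $\frac65\kappa\|\tilde{\mathbf w}\|-|b|$ is $\frac65$-Lipschitz and is at least $\kappa/5$ on $\mathcal C$. So each $\mathbf w_j$ with $j\in\mathcal C$ is at distance at least $\kappa/6$ from the cone, and at least $\gamma$ from $F$. Define

$$G(\mathbf w)=\min\Big\{\frac{|\ell_{\mathbf w}(x)|}{1+\|x\|},\ \frac2\gamma\,\mathrm{dist}(\mathbf w,F)\Big\}.$$

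Then $\gamma G/2$ is a probe. On $\mathcal C$ the minimum equals its first argument, because $\|\mathbf w_j\|\le2$. On all other nodes it is zero. Therefore

$$\Big|\sum_{j\in\mathcal C}c_j|\ell_{\mathbf w_j}(x)|\Big|\le\frac2\gamma(1+\|x\|)\,\mathrm{KR}(h).$$

Apply Theorem 1 and the identity $\sigma(t)-t/2=|t|/2$. ∎

### A.4 Theorem 2

*Proof.* Restrict $h$ to $\mathcal X+\mathbb Rx'$, and choose linear coordinates in which the section of $\mathcal E$ is the unit ball. If needed, add coordinates on which $h$ does not depend, to reach dimension $n$. Every node that strictly separates $0$ from $x'$ now has $|b|\le\kappa\|\tilde{\mathbf w}\|$.

Let $L=\|x'\|_{\mathcal E}$. We may assume $L>1$. Define

$$G_0(\mathbf w)=\sigma(\ell_{\mathbf w}(x'))+(L-1)\,\sigma(\ell_{\mathbf w}(0))-L\,\sigma(\ell_{\mathbf w}(x'/L)).$$

This second difference vanishes on affine functions, so $G_0$ is even. It is positively homogeneous, $4L$-Lipschitz, and nonnegative by convexity. It is zero unless $\ell_{\mathbf w}(0)\ell_{\mathbf w}(x')<0$. In particular $G_0([0;b])=0$, which gives $G_0(\mathbf w)\le4L\|\tilde{\mathbf w}\|$. Put

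$$G(\mathbf w)=\min\Big\{G_0(\mathbf w),\ \frac{20L}\kappa\Big(\frac65\kappa\|\tilde{\mathbf w}\|-|b|\Big)_+\Big\}.$$

Then $\kappa G/(24L)$ is a probe. At each node, either $G_0=0$ or $|b|\le\kappa\|\tilde{\mathbf w}\|$. In both cases $G=G_0$. Thus

$$\sum_kc_kG(\mathbf w_k)=h(x')+(L-1)h(0)-Lh(x'/L),$$

and so

$$|h(x')|\le L\Big(2\epsilon+\frac{24}\kappa\,\mathrm{KR}(h)\Big).\tag{6}$$

Theorem 1 gives the first claim. For the second, note that $x\in\mathcal E_{r,\delta}$ and $\|x'-x\|\le\rho$ imply $\|x'\|_{\mathcal E}\le1+\rho/\delta$. ∎

### A.5 Lemma 2

Partition $[0,\pi]$ by the points $a_i=\frac\pi2(i/N)^2$ and $a_{2N-i}=\pi-a_i$, for $0\le i\le N$. For $1\le i\le2N$, let $\omega_i$ and $\phi_i$ be the length and midpoint of $[a_{i-1},a_i]$. Then $\omega_i\le\pi/N$ and $\phi_1=\pi/(4N^2)$. Define

$$q_i(y)=y\sin\phi_i-\cos\phi_i,\qquad\Psi(y,z)=\sum_{i=1}^{2N}\omega_i\big[\sigma(q_i(y)-z)+\sigma(2q_i(y)+z)\big],$$

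and put $H(y,z)=\Psi(y,z)-\Psi(y,-z)$.

**Lemma 2 (Hidden Asymmetry).**

**(i)** *If $|z|\le1$, then $|H(y,z)|\le45/N^2$ for all $y\in\mathbb R$.*

**(ii)** *If $z\ge4$, then $H(z/4,z)\ge z/2$.*

*Proof.* We have $H=\sum_i\omega_iT(q_i,z)$, where

$$T(q,z)=\sigma(q-z)+\sigma(2q+z)-\sigma(q+z)-\sigma(2q-z).$$

The function $T$ is odd in each variable, and $T(q,z)=\min\{q,(z-q)_+\}$ for $q,z\ge0$. The mesh is symmetric under $\phi\mapsto\pi-\phi$, so $H$ is also odd in each variable.

**(i)** We may assume $y\ge0$ and $0<z\le1$. Write $y=\cot\psi$ with $0<\psi\le\pi/2$, and put

$$q(\phi)=y\sin\phi-\cos\phi=\frac{\sin(\phi-\psi)}{\sin\psi},\qquad F(\phi)=T(q(\phi),z).$$

On $[0,2\psi]$, the function $q$ increases from $-1$ to $1$ and is odd about $\psi$. On $[2\psi,\pi]$ we have $q\ge1$, so $F=0$. This gives the exact identity

$$\int_0^\pi F(\phi)\,d\phi=0.$$

Hence $H=\sum_i\omega_iF(\phi_i)$ is the error of the midpoint rule for $F$.

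If $2\psi\le\phi_1$, every term is zero. Otherwise $\psi>\pi/(8N^2)$, and only intervals with $a_{i-1}<2\psi$ contribute. Each of them satisfies $\omega_i^2\le9\pi\psi/N^2$:

- For $i=1$, we have $\omega_1^2=\pi^2/(4N^4)\le2\pi\psi/N^2$.
- For $2\le i\le N$, we have $\omega_i=\frac{\pi(2i-1)}{2N^2}\le\frac{3\pi(i-1)}{2N^2}$. So $\omega_i^2\le\frac{9\pi a_{i-1}}{2N^2}\le9\pi\psi/N^2$.
- For $i>N$, we have $\psi>\pi/4$. So $\omega_i^2\le\pi^2/N^2\le4\pi\psi/N^2$.

The function $\partial_qT(\cdot,z)$ is bounded by $1$ and has total variation $6$. On $[0,2\psi]$, the function $q'$ is bounded by $1/\sin\psi$ and has variation at most $2/\sin\psi$. Thus $F'$ has total variation at most $8/\sin\psi\le4\pi/\psi$.

The midpoint error on an interval of length $\omega$ is at most $\omega^2/8$ times the variation of $F'$ in its interior. Summing,

$$|H|\le\frac18\cdot\frac{9\pi\psi}{N^2}\cdot\frac{4\pi}\psi=\frac{9\pi^2}{2N^2}<\frac{45}{N^2}.$$

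**(ii)** For $y=z/4\ge1$, we have $|q_i|\le\sqrt{1+y^2}\le z/2$. So $T(q_i,z)=q_i$ for every $i$. By symmetry, $\sum_i\omega_i\cos\phi_i=0$. By concavity of the sine, $\sum_i\omega_i\sin\phi_i\ge\int_0^\pi\sin\phi\,d\phi=2$. Therefore $H\ge2y=z/2$. ∎

### A.6 Theorem 3

*Proof.* Choose

$$0<\eta\le\min\Big\{\delta,\ \frac{\kappa r}{2N^2},\ \frac{4r\delta}\rho\Big\},\tag{7}$$

and define

$$f^*(x)=\sigma(\kappa r+x_1)+\sigma(\kappa r-x_1)+\frac{\epsilon N^2}{45}\,\Psi\Big(\frac{x_1}\eta,\frac{x_d}\delta\Big).$$

By homogeneity, we can write the teacher with unit input weights and its mirror image $f$ with unit fan-outs. Their difference is

$$f^*-f=\frac{\epsilon N^2}{45}H\Big(\frac{x_1}\eta,\frac{x_d}\delta\Big).$$

**(a)** The boundaries meet the $x_1$-axis at $\pm\kappa r$ and at the points $\eta\cot\phi_i$. Since $|\cot\phi_i|\le1/\phi_1\le2N^2$, all nodes are $\kappa$-visible in $\mathcal X$. At every input, one of the first two student nodes is active. So $\|\mathbf g_1\|_\infty=|f^*-f|$, which is at most $\epsilon$ on $R$ by Lemma 2(i).

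**(b)** Take $x=\frac{\eta\rho}{4\delta}\mathbf e_1$, which lies in $\mathcal X\cap R$ by (7). Apply Lemma 2(ii) with $z=\rho/\delta$.

**(c)** Consider the teacher nodes $j$ of the form $\sigma(2q_i+z)$ with $\phi_i\in[\pi/3,2\pi/3]$. Consecutive midpoints differ by at most $\pi/N$, so there are at least $\lfloor N/3\rfloor$ such nodes.

*Angles.* Put $\lambda=\eta/\delta\le1$. Every input weight lies in $\mathcal U$ and is parallel to a vector $(1,\lambda u)$. Node $j$ has $u=1/(2\sin\phi_i)\in[1/2,1/\sqrt3]$. Each student node has $u'\ge1$, $u'=0$ or $u'\le-1/2$. The angle between $(1,u)$ and $(1,u')$ thus lies in $[15^\circ,120^\circ]$, and

$$\sin\theta^{\mathcal U}_{jk'}=\frac{\lambda|u-u'|}{\sqrt{(1+\lambda^2u^2)(1+\lambda^2u'^2)}}\ge\lambda\sin15^\circ\ge\frac\lambda4.$$

*Observation and radius.* On $\partial E_j\cap R$ we have $|x_1|\le2\eta\le\kappa r/9$. So the student node $k$ given by $\sigma(\kappa r+x_1)$ is active there. The part of $\partial E_j\cap\mathcal U$ with $|x_d|\le\delta/2$ lies in $R$, so $r_j\ge\delta/2$.

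*Fan-out.* By symmetry of the mesh, suppose $i\le N$. Then $a_i\ge\pi/3$ gives $i\ge\sqrt{2/3}\,N$, and so $\omega_i\ge\pi i/(2N^2)\ge1.28/N$. Hence

$$\alpha_{jk}=v_j^*\ge\frac{\epsilon N^2}{45}\cdot\frac{\sqrt3\,\omega_i}\eta\ge\frac{2\epsilon N}{45\eta}.$$

Since $K=8N+4\le12N$, we obtain

$$\frac{K\epsilon}{r_j\alpha_{jk}}\le540\lambda\le2160\sin\theta^{\mathcal U}_{jk'}.\qquad∎$$

**Optimality of Theorem 1.** Take $d=n$, $d'=n-1$, $r=\delta=1$ and $\rho=4$. The point $x+\rho\mathbf e_d$ in (b) has norm at most $5$. Inequality (6) then gives

$$\mathrm{KR}(f^*-f)\ge\frac\kappa{24}\Big(\frac{N^2}{113}-2\Big)\epsilon.$$

### A.7 Theorem 4

*Proof.* With $\eta$ as in (7), define

$$f(x)=\sigma(x_1)+\sigma(-x_1)-\frac{\epsilon N^2}{45}H\Big(\frac{x_1}\eta,\frac{x_d}\delta\Big),$$

written with fan-outs $\pm1$. It has $8N+2$ nodes. The residual is the same as in Appendix A.6, and one of the first two nodes is active at every input. So (a) and (b) follow as before.

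Each remaining pre-activation is a positive multiple of

$$x_1-\eta\cot\phi_i+\frac{\eta u}{\delta\sin\phi_i}\,x_d,\qquad u\in\{\pm1,\pm\tfrac12\}.$$

As $\eta\to0$, its normalized weight tends to the teacher weight $[\mathbf e_1;0]$. There are finitely many nodes, so for small $\eta$ all of them are within $\theta$ of it. ∎

### A.8 Proposition 1

*Proof.* Let $\bar h(x)=\mathbb E\,\sigma(\mathbf p^\top x-\kappa)$, with $\mathbf p$ uniform on the unit sphere of $\mathbb R^n$. The spherical cap bound (Ball, 1997, Lemma 2.2) states that $\Pr(p_1>\kappa)\le e^{-\kappa^2n/2}$. So $0\le\bar h\le e^{-\kappa^2n/2}$ on the unit ball. Since $\mathbb E|p_1|\ge\sqrt{2/(\pi n)}$,

$$\bar h(4\sqrt n\,\mathbf e_1)\ge2\sqrt n\,\mathbb E|p_1|-\kappa\ge2\sqrt{2/\pi}-\tfrac12>1.$$

Riemann sums with positive coefficients converge to $\bar h$ uniformly on compact sets. A sufficiently fine one is the required $h$. ∎
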